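# Polynomial-time learning of neural networks with arbitrary Lipschitz activations on spaces of probability measures and tree-structured domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural networks that alternate non-linear layers with mean aggregation can approximate every continuous function on nested spaces of probability measures. This paper shows that they can also be learned. For every fixed depth, one polynomial-time algorithm learns all such networks under every input distribution. It recombines unlabeled documents into a single batch of queries and needs the answers only to inverse-polynomial accuracy. The activations are arbitrary Lipschitz functions, unknown to the algorithm and possibly different in every neuron, and the weights need not satisfy any non-degeneracy condition. Under cryptographic assumptions, the statement fails already for two hidden layers if the mean is replaced by a sum, replaced by a maximum, or omitted.

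## 1 Motivation

```
{"uptime": 0.7,
 "servers": [{"flows": [{"size": 0.2}, {"size": 0.9}]},
             {"flows": [{"size": 0.4}]}]}
```
*Figure 1: A document describing a point of $[0,1]\times\mathcal P(\mathcal P([0,1]))$.*

A JSON document such as the one in Figure 1 consists of numbers and of unordered collections, called *bags*, whose elements are again documents. Multi-instance learning (MIL) treats each bag as a probability measure. A MIL network applies a non-linear layer to the elements of a bag, averages the results, and hands the average to the level above [10, 18, 19, 24].

Pevný and Kovařík [17] proved that these networks are universal approximators for every tree schema, with the aim of producing models from a schema automatically. Their theorem says that a good network exists. It leaves open whether an efficient algorithm can match that network.

For ordinary networks the answer is negative under cryptographic assumptions. Random examples do not suffice even for one hidden layer [9]. Queries to the target do not suffice once the depth exceeds some constant [5]. The positive results for queries concern a single hidden layer, or special activations and weights (Section 6).

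A MIL network restricted to one-element bags is an ordinary deep network, so one might expect it to be at least as hard to learn. This work proves that, with queries, it is much easier.

> **Main result (Theorem 3).** For every fixed depth, MIL networks with arbitrary Lipschitz activations can be learned in polynomial time, under any distribution, from unlabeled data and one batch of noisy value queries.

The queries are plain documents of polynomial size, and they do not depend on the target. The result covers ReLU, sigmoids, GELU, sinusoids, splines and gated units, without knowing which of them is used. To my knowledge, it is the first polynomial-time guarantee of this generality for a universal architecture with several hidden layers.

The proof uses the mean in two ways. Adding random elements to a bag smooths every neuron above it, and a smoothed layer has approximately low rank. Changing one element of a large bag changes the output almost linearly, which gives query access to the layer below. Section 3 combines these facts into an induction step, Section 4 extends the step to products, and Section 5 iterates it and shows that the mean is essential. All results are theoretical, and the exponents are not optimized.

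## 2 Notation and summary of relevant work

The space of Borel probability measures on $X$, with the weak topology, is denoted by $\mathcal P(X)$. A non-empty list $u$ stands for its empirical measure $p_u$. For a set $S$ of functions, let
$$\mathcal A(S)=\Big\{w_0+\sum_{i=1}^m w_if_i\ \Big|\ m\in\mathbb N,\ f_i\in S,\ \sum_{i=0}^m|w_i|\le1\Big\}.$$
A class $\mathcal F$ of functions with values in $[-1,1]$ is *balanced* if $\mathcal A(\mathcal F)=\mathcal F$. Lipschitz constants on $\mathbb R^r$ refer to the maximum norm.

### 2.1 Multi-instance neural networks

**Definition 1.** The *domain* of height $0$ is $\{0,1\}$. If $X_1,\dots,X_l$ are domains of maximal height $k-1$, then $\mathcal P(X_1)\times\dots\times\mathcal P(X_l)$ is a domain of height $k$. The tree recording this construction is the *schema*.

Numbers are included through the identification $[0,1]=\mathcal P(\{0,1\})$. Thus $[0,1]^d$ has height $1$ and $\mathcal P([0,1]^d)$ has height $2$. After rescaling, every space in [17, Theorem 5] embeds in a domain.

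**Definition 2.** A *network* of arity $r$ on a domain $X$, and its class of *outputs* $\mathcal F_X$, are defined recursively. On $\{0,1\}$, put $\mathcal F_X=\mathcal A(\{\mathrm{id}\})$. On $X=\prod_j\mathcal P(X_j)$, a network consists of networks on the $X_j$ and of neurons
$$h_i=\sigma_i(\ell_{i1},\dots,\ell_{ir}),\qquad i=1,\dots,m. \tag{1}$$
Here $\sigma_i:\mathbb R^r\to[-1,1]$, and each of its arguments has the form
$$\ell(p_1,\dots,p_l)=\sum_j\theta_j\int g_j\,dp_j,\qquad g_j\in\mathcal F_{X_j},\quad \sum_j|\theta_j|\le1 .$$
Then $\mathcal F_X=\mathcal A(\{h_1,\dots,h_m\})$. The network has *size at most $n$* if the schema has at most $n$ nodes, there are at most $n$ neurons, and every activation $\sigma_i$ is $n$-Lipschitz.

The usual neurons have $r=1$, with the bias absorbed into $\sigma_i$. Gated units have $r=2$.

The normalization loses nothing. If the widths, weights, biases, Lipschitz constants and values $|\sigma_i(0)|$ of an unnormalized network are at most $n$, then all its intermediate values are at most $n^{O(k)}$. Rescaling, and clipping the activations outside the range where they are used, gives a network of size $n^{O(k)}$.

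*Remark.* Definition 2 places one non-linear layer between consecutive means. It includes the three-layer network of [17, Corollary 3] and the iterations of it described there. Products receive no separate layer, and none is needed for universality. Indeed, suppose that the unnormalized outputs are dense in each $C(X_j)$. The forms $\ell$ then make up a vector space that separates points, so the functions $e^{\ell}$ span a dense algebra by the Stone–Weierstrass theorem. For continuous non-polynomial $\sigma$, each $e^\ell$ is a uniform limit of combinations of functions $\sigma(a\ell+b)$ [13].

### 2.2 Learning from queries

As in [17], a point of a domain is observed by drawing independent elements from its bags, and then from theirs. Each draw takes unit time. A query is a *finite document*, that is, a point written with explicit lists at every level. Queries therefore cannot contain exponentially small weights.

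The induction uses the following notion. Let $Z$ be a set of finite objects and $\mu$ a distribution on $Z$. A *learner* has two stages:

- The randomized *design* stage draws samples from $\mu$ and produces a list $Y$ of queries in $Z$.
- The deterministic *prediction* stage receives the design, answers $(a_y)_{y\in Y}$ and a point $z$, and returns a number.

**Definition 3.** A class $\mathcal F$ on $Z$ is *$(n_0,C)$-learnable under $\mu$*, for an integer $C\ge1$, if there is a learner with an integer parameter $n\ge n_0$ such that:

1. Both stages take time at most $n^C$, and points in the support of $\mu$ have size at most $n^C$.
2. With probability at least $1-1/n$ over the design and an independent $z\sim\mu$, the point $z$ is *good*. This means that for **every** $g\in\mathcal F$ and **all** answers with $|a_y-g(y)|\le n^{-C}$, the prediction is within $1/n$ of $g(z)$.

Answers are read to $O(C\log n)$ binary places. The tolerances below leave room for this rounding.

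The next lemma is classical. The subfamily it provides is called an Auerbach basis or a barycentric spanner [2].

**Lemma 1.** *Every finite family of vectors in $\mathbb R^K$ has a subfamily of at most $K$ vectors such that each member of the family is a combination of them with coefficients in $[-1,1]$.*

*Proof.* Choose from the family a basis of its span with the largest absolute determinant, and apply Cramer's rule. ∎

## 3 Learning theorem for probability spaces

The main step shows that learnability survives a mean followed by a non-linear layer.

**Theorem 1.** *There is an absolute integer constant $c$ with the following property. Let $\mathcal F$ be a balanced class on $Z$, let $\lambda_1,\dots,\lambda_m\in\mathcal F^r$, and let $\sigma_1,\dots,\sigma_m:\mathbb R^r\to[-1,1]$ be $L$-Lipschitz. On non-empty lists over $Z$, consider the class*
$$\mathcal G=\mathcal A\Big(\Big\{p\mapsto\sigma_i\Big(\int\lambda_i\,dp\Big)\ \Big|\ i\le m\Big\}\Big).$$
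*Let $\mu$ be a distribution on lists of length $B$, and let $\mu'$ be the law of a uniformly chosen entry. If $\mathcal F$ is $(n_0,C)$-learnable under $\mu'$ and $n_0\ge\max(m,L,B,crC)$, then $\mathcal G$ is $(n_0,crC)$-learnable under $\mu$. The new learner is built from the old one and from $r,B,C$ alone.*

The proof needs two lemmas. The first predicts the value of a function at a word from its values at spliced words. It adapts the learning of multiplicity automata [3], with a convex program to keep errors from compounding, as in [12, 15]. Subscripts such as $x_{\le t}$ and $x_{>t}$ denote prefixes and suffixes.

**Lemma 2.** *Let $G:Z^T\to\mathbb R$, let $x,x^1,\dots,x^N\in Z^T$, and let $K\ge1$ and $\zeta>0$. Suppose that for each $t=1,\dots,T$ there are $\alpha^t,\beta^t\in\mathbb R^N$ of $\ell_1$-norm at most $K$ such that, for all $u\in Z^t$ and $v\in Z^{T-t}$,*
$$\Big|G(x_{\le t}v)-\sum_j\alpha^t_jG(x^j_{\le t}v)\Big|\le K\zeta,\qquad \Big|G(ux_{>t})-\sum_l\beta^t_lG(ux^l_{>t})\Big|\le K\zeta. \tag{2}$$
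*Suppose that numbers $E_t(j,l)$ and $M_t(j,l)$ are given with*
$$|E_t(j,l)-G(x^j_{\le t}x^l_{>t})|\le\zeta,\qquad |M_t(j,l)-G(x^j_{<t}\,x_t\,x^l_{>t})|\le\zeta .$$
*Then a linear program formed from $E,M,K,\zeta$ determines $G(x)$ to within $9TK^2\zeta$.*

*Proof.* Put $\gamma^0=(1,0,\dots,0)$. Find $\gamma^1,\dots,\gamma^T\in\mathbb R^N$ with $\|\gamma^t\|_1\le K$ and
$$\Big|\sum_j\gamma^t_jE_t(j,l)-\sum_j\gamma^{t-1}_jM_t(j,l)\Big|\le4K\zeta\qquad\text{for all }t,l. \tag{3}$$
Return $\sum_j\gamma^T_jE_T(j,1)$. The choice $\gamma^t=\alpha^t$ is feasible, because both sums in (3) are then within $2K\zeta$ of $G(x_{\le t}x^l_{>t})$.

Now take any feasible solution, and put
$$V_t=\sum_j\gamma^t_jG(x^j_{\le t}x_{>t}),\qquad \Delta_t(v)=\sum_j\gamma^t_jG(x^j_{\le t}v)-\sum_j\gamma^{t-1}_jG(x^j_{<t}x_tv).$$
Then $V_0=G(x)$ and $V_t-V_{t-1}=\Delta_t(x_{>t})$. By (3), $|\Delta_t(x^l_{>t})|\le6K\zeta$ for every $l$. Applying the second inequality of (2) to each term of $\Delta_t$ gives
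$$|\Delta_t(x_{>t})|\le\Big|\sum_l\beta^t_l\Delta_t(x^l_{>t})\Big|+2K^2\zeta\le8K^2\zeta .$$
Hence $|V_T-G(x)|\le8TK^2\zeta$. The returned number is within $K\zeta$ of $V_T$. ∎

The second lemma describes the smoothing. Fix $y_*\in Z$, an integer $n\ge2$ and $\eta\in(0,1)$. For a list $Y=(y_1,\dots,y_q)$, define the random probability measure
$$\xi_Y=\frac1q\sum_{j=1}^q\big(U_j\delta_{y_j}+(1-U_j)\delta_{y_*}\big).$$
The $U_j$ are independent, and each is the mean of $n$ independent uniform variables on $[0,1]$. For $\lambda:Z\to\mathbb R^r$, write
$$\bar\lambda=\lambda-\lambda(y_*),\qquad \Omega_\lambda(Y)=\Big\{\sum_js_j\bar\lambda(y_j)\ \Big|\ \|s\|_1\le r\Big\}.$$

**Lemma 3.** *Let $\kappa:\mathbb R^r\to[-1,1]$ be continuous, and put $\tau(a)=\mathbb E\,\kappa\big(a+\eta\int\bar\lambda\,d\xi_Y\big)$. Let $\Omega=\Omega_\lambda(Y)$ and $\Lambda\ge2rqn/\eta$.*

*(i) For every $b\in\mathbb R^r$, the function $\tau(b+\cdot)$ is of class $C^n$ on the span of $\Omega$, and*
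$$\Big|\frac{d^e}{dt^e}\tau(b+ta)\Big|\le\Lambda^e\qquad(a\in\Omega,\ e\le n).$$

*(ii) There is a map $\varphi:\Omega\to\mathbb R^D$ with $D\le(3\Lambda n)^r$, depending only on $\Omega,\Lambda,n$, with the following property. For every $b\in\mathbb R^r$, the function $\tau(b+\cdot)$ is within $1/n!$ on $\Omega$ of a linear function of $\varphi$.*

*Proof.* (i) We have $\int\bar\lambda\,d\xi_Y=\frac1q\sum_jU_j\bar\lambda(y_j)$. So the function $s\mapsto\tau(b+\sum_js_j\bar\lambda(y_j))$ on $\mathbb R^q$ arises from a continuous function bounded by $1$ by taking $n$ moving averages of length $\eta/(qn)$ in each coordinate. Differentiation turns one moving average into a difference quotient. Hence all partial derivatives of order $e\le n$ are continuous and bounded by $(2qn/\eta)^e$. A direction with $\|s\|_1\le r$ contributes a further factor $r^e$.

(ii) The set $\Omega$ is the unit ball of a norm in dimension at most $r$. By the volume bound, it has a $1/\Lambda$-net of at most $(3\Lambda)^r$ points. Partition $\Omega$ into cells around these points. By (i), the Taylor polynomial of degree $n-1$ at the center of a cell has error at most $\Lambda^n\Lambda^{-n}/n!$ on that cell. Let $\varphi$ list the products of a cell indicator and a monomial of degree less than $n$. ∎

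The bounds do not depend on the size or shape of $\Omega$. This is why no non-degeneracy assumption is needed.

*Proof of Theorem 1.* Fix $n\ge n_0$ and put
$$\eta=n^{-3},\quad K=n^{13r},\quad n'=n^4K^2,\quad Q=(n')^C,\quad T=BQ^6,\quad N=2n^2TK,$$
$$\zeta_0=\frac1{TQ^2},\qquad \zeta=\frac3{Tn^3K^2}.$$
We have $1/\zeta\le n^{O(rC)}$, $n!\ge n^{n/2}$ and $n\ge crC$. For a large enough $c$, it follows that $2/n!\le\zeta$ and $n\ge10r$.

**The samples.** The design stage draws the following independently:

- a point $y_*\sim\mu'$;
- $n^4$ lists from $\mu$, whose entries together form a list $Y_0$;
- a design of the old learner with parameter $n'$, whose queries followed by $Y_0$ form a list $Y_1$;
- lists $x^1,\dots,x^N$ from $\mu$.

Thus $|Y_0|\le n^5$ and $|Y_1|\le2Q$. Let $x\sim\mu$ be the test list. Repeat each of $x,x^1,\dots,x^N$ exactly $T/B$ times, so that it becomes a word of length $T$ with the same empirical measure.

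**The smoothed target.** Let $g(p)=w_0+\sum_iw_i\sigma_i(\int\lambda_i\,dp)$ be any member of $\mathcal G$. For $u\in Z^T$, put
$$G(u)=\mathbb E\,g\Big(\frac{p_u+\eta\xi_{Y_0}+\eta\xi_{Y_1}}{1+2\eta}\Big), \tag{4}$$
where the expectation is over independent $\xi_{Y_0}$ and $\xi_{Y_1}$. The perturbation moves each $\int\lambda_i\,dp_u$ by at most $4\eta$, so
$$|G(u)-g(p_u)|\le4/n^2. \tag{5}$$
For a word $u$ of any length, let $a_i(u)=\frac1T\sum_t\bar\lambda_i(u_t)$. Then, on $Z^T$,
$$G(u)=w_0+\sum_iw_i\tau_i(a_i(u)), \tag{6}$$
where
$$\tau_i(a)=\mathbb E\,\sigma_i\Big(\lambda_i(y_*)+\frac{a+\eta\int\bar\lambda_i\,d\xi_{Y_0}+\eta\int\bar\lambda_i\,d\xi_{Y_1}}{1+2\eta}\Big).$$
Each $\tau_i$ is $n$-Lipschitz. Lemma 3 applies to it with $(Y,\Lambda)=(Y_0,n^{10})$ and also with $(Y,\Lambda)=(Y_1,Q^2)$. In each case the other expectation is absorbed into $\kappa$.

Call a word *typical* if each of its entries $z$ satisfies $\bar\lambda_i(z)\in\Omega_{\lambda_i}(Y_0)$ for all $i$. Each of the next four steps excludes an event of probability at most $n^{-2}$. None of these events depends on $g$ or on the answers.

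**Step 1: the queries.** Consider the words
$$x^j_{\le t}x^l_{>t}\quad\text{and}\quad x^j_{<t}\,y\,x^l_{>t}\qquad(1\le t\le T;\ j,l\le N;\ y\in Y_1\cup\{y_*\}). \tag{7}$$
Let $W$ be their number. For each of them, draw the random measure in (4) independently $16n^3W/\zeta_0^2$ times. Apply Chebyshev's inequality to each word and each of the $m$ neurons. Outside an event of probability $n^{-2}$, all these sample means are within $\zeta_0/4$ of their expectations. The same then holds for every $g\in\mathcal G$.

Replace each drawn measure by a list whose empirical measure is within total variation distance $\zeta_0/(8n)$. This changes $g$ by at most $\zeta_0/4$. A list of length $Q^{O(1)}$ suffices, and it can be computed from $O(\log Q)$ bits of each uniform variable.

These lists are the queries. If the answers have error at most $\zeta_0/4$, their averages give estimates $\hat G$ with $|\hat G-G|\le\zeta_0$ on all words in (7).

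**Step 2: the test word is typical.** Fix $i$ and $y_*$. Apply Lemma 1 to the vectors $\bar\lambda_i(z)$, where $z$ ranges over the entries of $x$ and of the $n^4$ lists forming $Y_0$. The chosen subfamily meets at most $r$ of these $n^4+1$ lists. Every other list has all its vectors in the set $\Omega_{\lambda_i}$ generated by the remaining lists.

The lists are exchangeable. A union bound over $i$ shows that $x$ fails to be typical with probability at most $mr/n^4\le n^{-2}$.

**Step 3: condition (2) holds.** Let $\varphi_i$ be the map of Lemma 3(ii) for $\Omega_{\lambda_i}(Y_0)$. This set is convex and contains $0$, so it contains $a_i(u)$ for every typical word $u$ of length at most $T$. For such words put
$$\Phi(u)=\big(1,\varphi_1(a_1(u)),\dots,\varphi_m(a_m(u))\big).$$
The dimension of this vector is at most $1+n(3n^{11})^r\le K$.

Fix any word $v$, typical or not, and let $u$ range over typical words of the complementary length. Since $a_i(uv)=a_i(u)+a_i(v)$, equation (6) and Lemma 3(ii) show that $G(uv)=G(vu)$ is within $1/n!$ of a linear function of $\Phi(u)$. Consequently, if $\Phi(u)=\sum_j\alpha_j\Phi(u^j)$ for such words and $\|\alpha\|_1\le K$, then
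$$\Big|G(uv)-\sum_j\alpha_jG(u^jv)\Big|\le\frac{K+1}{n!}\le K\zeta. \tag{8}$$

Condition on $y_*$ and $Y_0$, and fix $t$. Apply Lemma 1 to the values of $\Phi$ at the length-$t$ prefixes of the typical words among $x,x^1,\dots,x^N$. At most $K$ of these vectors fail to be a combination of the others with $\ell_1$-norm at most $K$. By exchangeability, the probability that $x$ is typical and fails in this way is at most $K/(N+1)$. The same argument applies to suffixes.

The total failure probability is at most $2TK/N=n^{-2}$. Outside this event, (8) gives (2) whenever $x$ is typical.

**Step 4: the entries of the test word.** Lemma 2 requires values of $G$ at words containing the entries $x_t$, which the design stage has not seen. The old learner supplies them.

The word $x$ repeats $B$ entries, whose average law is $\mu'$. Outside an event of probability $B/n'\le n^{-2}$, all of them are good for the old learner.

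Fix $t,j,l$, and write $u=x^j_{<t}$, $v=x^l_{>t}$ and $b_i=a_i(uv)$. Consider the derivative of $\tau_i(b_i+\cdot)$ at $0$ on the span of $\Omega_{\lambda_i}(Y_1)$. It is a linear functional of norm at most $n$. By the Hahn–Banach theorem, it equals $\langle e_i,\cdot\rangle$ on that span for some $e_i\in\mathbb R^r$ with $\|e_i\|_1\le n$. Put
$$\psi=\frac1{2n}\sum_iw_i\langle e_i,\bar\lambda_i\rangle .$$
Each coordinate of $\bar\lambda_i/2$ lies in $\mathcal F$, and $\mathcal F$ is balanced. Hence $\psi\in\mathcal F$.

Let $y$ be an element of $Y_1$ or an entry of a typical word. Then $\bar\lambda_i(y)\in\Omega_{\lambda_i}(Y_1)$ for all $i$. By (6), Taylor's formula and Lemma 3(i),
$$\Big|G(uyv)-G(uy_*v)-\frac{2n}T\psi(y)\Big|\le\frac{Q^4}{2T^2}\le\zeta_0. \tag{9}$$
Answer each query $y$ of the old learner with
$$\frac T{2n}\big(\hat G(uyv)-\hat G(uy_*v)\big).$$
By (9), this differs from $\psi(y)$ by at most $3T\zeta_0/(2n)\le Q^{-2}$, which is within the old learner's tolerance $1/Q$. Its prediction $\hat\psi$ at $x_t$ therefore has error at most $1/n'$. Put
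$$M_t(j,l)=\hat G(uy_*v)+\frac{2n}T\hat\psi,\qquad E_t(j,l)=\hat G(x^j_{\le t}x^l_{>t}).$$
By (9) with $y=x_t$, the error of $M_t(j,l)$ is at most $2\zeta_0+2n/(Tn')\le\zeta$. The error of $E_t(j,l)$ is at most $\zeta_0\le\zeta$.

**The prediction.** Solve the program of Lemma 2, returning $0$ if it is infeasible. The four excluded events have total probability at most $4/n^2\le1/n$. Outside them, Lemma 2 and (5) bound the error by
$$9TK^2\zeta+\frac4{n^2}=\frac{27}{n^3}+\frac4{n^2}\le\frac1n,$$
simultaneously for all $g\in\mathcal G$ and all admissible answers.

Both running times and the inverse tolerance $4/\zeta_0$ are at most $Q^{O(1)}$, with an absolute exponent. Since $Q\le n^{30rC}$, the theorem follows. ∎

The order of the choices matters. The rank $K$ is controlled by $Y_0$ alone, and it fixes the accuracy required of the old learner. That learner's queries may activate neurons that are constant on all real data, which is why a second smoothing over $Y_1$ is needed. The length $T$ is chosen after both. The factor $T$ lost in Lemma 2 is then canceled by the weight $1/T$ of a single entry.

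## 4 Learning theorem for product spaces

A record usually has several fields, and a neuron may read all of them. The next theorem covers this case.

**Theorem 2.** *There is an absolute integer constant $c'$ with the following property. Let $\mathcal F_1,\dots,\mathcal F_l$ be balanced classes on $Z_1,\dots,Z_l$. Let $h_1,\dots,h_m$ be neurons of the form (1) over these classes, with $L$-Lipschitz activations. Let $\mu$ be a distribution on $l$-tuples of lists of length $B$, and let $\mu_j$ be the law of a uniformly chosen entry of the $j$-th list.*

*If each $\mathcal F_j$ is $(n_0,C)$-learnable under $\mu_j$ and $n_0\ge\max(l,m,L,B,c'rC)$, then $\mathcal A(\{h_1,\dots,h_m\})$ is $(n_0,c'rC)$-learnable under $\mu$. The new learner is built from the old ones and from $r,B,C$ alone.*

*Proof.* On $Z=Z_1\times\dots\times Z_l$, consider the balanced class
$$\mathcal F=\Big\{z\mapsto\sum_j\theta_jg_j(z_j)\ \Big|\ g_j\in\mathcal F_j,\ \sum_j|\theta_j|\le1\Big\}.$$
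We first show that it is $(n_0,O(C))$-learnable under any distribution with marginals $\mu_j$.

Draw a point $z^*$, and run the $l$ given designs with parameter $n^3$. Query $z^*$. For each query $y$ of the $j$-th design, also query the point $z^{*,j,y}$ obtained from $z^*$ by replacing its $j$-th coordinate with $y$. For $g\in\mathcal F$, the function
$$\psi_j(y)=\tfrac12\big(g(z^{*,j,y})-g(z^*)\big)=\tfrac12\theta_j\big(g_j(y)-g_j(z^*_j)\big)$$
belongs to $\mathcal F_j$, and
$$g(z)=g(z^*)+2\sum_j\psi_j(z_j).$$
Answers with error at most $n^{-3C}/2$ give admissible answers for every $\psi_j$. With probability at least $1-l/n^3$, all coordinates $z_j$ are good. The last formula then predicts $g(z)$ with error at most $(2l+1)/n^3\le1/n$.

An $l$-tuple of lists of equal length is the same thing as one list over $Z$. Under this identification, $h_i(p)=\sigma_i(\int\lambda_i\,dp)$ for some $\lambda_i\in\mathcal F^r$. Theorem 1 completes the proof. ∎

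## 5 Multi-instance learning and tree structured data

The bags of real inputs may be arbitrarily large, or may be continuous measures. Subsampling reduces this situation to the one above. Let $\hat x$ be the finite document obtained from $x$ by drawing $B$ elements from each bag and subsampling these elements in turn.

**Lemma 4.** *If $f$ is an output of a network of arity $r$ and size at most $n$ on a domain of height at most $k$, then $\mathbb E|f(\hat x)-f(x)|\le k(rn)^k/\sqrt B$ for every $x$.*

*Proof.* Let $\varepsilon_k$ be the supremum of the left side, so that $\varepsilon_0=0$. Sampling changes each integral $\int g_j\,dp_j$ by at most $B^{-1/2}$ in expectation. Subsampling the drawn elements adds at most $\varepsilon_{k-1}$. Hence $\varepsilon_k\le rn(\varepsilon_{k-1}+B^{-1/2})$, and the bound follows by induction. ∎

Applying Theorem 2 along the schema now gives the main result.

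**Theorem 3.** *For all $k,r\ge1$ there are an algorithm and a constant $C=(2r)^{O(k)}$ with the following property.*

*The algorithm receives an integer $n\ge2$, the schema of a domain $X$ of height at most $k$ with at most $n$ nodes, and unlabeled samples from an arbitrary Borel distribution $\mu$ on $X$. In time $n^C$, it produces a list of finite documents.*

*Let $f$ be any output of any network on $X$ of arity $r$ and size at most $n$. Given the values of $f$ on the list, each with an arbitrary error of at most $n^{-C}$, the algorithm yields a randomized predictor $\hat f$ that runs in time $n^C$ and satisfies*
$$\Pr\big(|\hat f(x)-f(x)|>1/n\big)\le1/n .$$
*The probability is over the samples, the random choices of the algorithm and the predictor, and an independent $x\sim\mu$.*

*Proof.* Take $B=(4kn^2(rn)^k)^2$. By Lemma 4 and Markov's inequality, $|f(\hat x)-f(x)|\le1/(2n)$ with probability at least $1-1/(2n)$. It therefore suffices to learn $\mathcal F_X$ on finite documents, under the law of $\hat x$, with a parameter of at least $2n$.

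Assign this law to the root of the schema. To each other node, assign the law of a uniformly chosen entry of the corresponding list of its parent. All these laws can be sampled.

At a leaf $\{0,1\}$, querying both points is a learner with an absolute exponent $C_0$. Put $n_0=\max(B,(c'r)^kC_0)$. By induction and Theorem 2, the outputs at each node of height at most $j$ are $(n_0,(c'r)^jC_0)$-learnable. None of these learners uses any information about the network.

Run the learner at the root with parameter $n_0$. Since $2n\le n_0\le n^{O(k\log 2r)}$, the stated bounds follow. ∎

Running the algorithm with $n^2$ in place of $n$ and applying Markov's inequality gives the usual PAC form. With probability at least $1-1/n$ over training, the predictor errs by more than $1/n$ with probability at most $1/n$. This is approximation in measure, as in the metric $\rho_\mu$ of [17]. Independent bounded answers with mean $f$ also suffice, since each query can be repeated.

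**Corollary 1.** *The following are learnable in the sense of Theorem 3, with arbitrary unknown activations. The running time is polynomial in the dimension, the widths, the inverse accuracy, and a bound on the weights, biases, Lipschitz constants and values of the activations at zero.*

1. *Sums of ridge functions $\sum_i\sigma_i(\langle w_i,x\rangle)$ on $[0,1]^d$, with all queries inside the cube.*
2. *The three-layer MIL networks $p\mapsto W_1\sigma\big(W_2\int\sigma(W_3x)\,dp(x)\big)$, with biases, on $\mathcal P([0,1]^d)$.*
3. *Ordinary feed-forward networks of any fixed depth on $[0,1]^d$, if a query may ask for hidden activation vectors to be averaged between layers. The activation vectors themselves are never revealed.*

*Proof.* The first two cases have heights $1$ and $2$. A feed-forward network with $k$ hidden layers is the restriction to one-element bags of a network on $\mathcal P^{k-1}([0,1]^d)$. The queries in the third case are exactly the evaluations of that network on finite documents. ∎

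### 5.1 Necessity of the assumptions

*The guarantee cannot be uniform.* For a uniformly random $s\in\{\pm1\}^d$, consider the single neuron $(\langle s,2x-\mathbf 1\rangle/d-1/2)_+$ on $[0,1]^d$. Its maximum is $1/2$. By Hoeffding's inequality, any fixed query returns $0$ with probability at least $1-e^{-d/8}$.

*The exponent must grow with the height.* On $\mathcal P^{k-1}([0,1])$, let the first layer compute $2t-1$. Let each later layer multiply by $n$ and clip to $[-1,1]$. Take one-element bags at every level except the lowest, and there a coin with bias $\pm n^{1-k}$. The output is $\pm1$, and predicting it requires $\Omega(n^{2k-2})$ draws.

*Queries are needed.* Daniely and Vardi [9, Theorem 3.1] assume that local pseudorandom generators of every polynomial stretch exist. They deduce that, for any $q(d)\to\infty$, no polynomial-time algorithm PAC-learns DNF formulas with $d$ variables and $q(d)$ terms from random examples. By inclusion–exclusion, a formula with $\lfloor\log_2d\rfloor$ terms is a ReLU network with one hidden layer of at most $d$ neurons.

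Finally, the mean is needed. The proof combines the signature method of Angluin and Kharitonov [1] with a penalty of the kind used in [5, 9].

**Theorem 4.** *Assume the hypothesis of Daniely and Vardi, and the existence of a signature scheme that polynomial-size circuits cannot forge under chosen-message attacks. Then no polynomial-time algorithm attains the guarantee of Theorem 3, even with adaptive and exact queries, for any of the following classes of ReLU networks with polynomially bounded weights:*

1. *feed-forward networks on the cube with two hidden layers;*
2. *three-layer MIL networks with the sum in place of the mean;*
3. *three-layer MIL networks with the maximum in place of the mean.*

*Proof.* Let $\phi$ be an unknown DNF formula with $d$ variables and $\lfloor\log_2d\rfloor$ terms. Generate a pair of signature keys. Write verification as a 3-CNF formula $V$ whose variables $x$ comprise a message $a\in\{0,1\}^d$, a signature, and the wire values of the verifier.

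The first layer has the units $1$, $x_i$, $1-x_i$, $(3x_i-1)_+$ and $(3x_i-2)_+$. For each clause $\Gamma$ of $V$, it also has the unit $u_\Gamma=(1-\text{sum of the literals of }\Gamma)_+$. Let $[\cdot]$ denote the aggregated value of a unit over a non-empty bag, or simply its value in case 1. Put
$$b_i=[(3x_i-1)_+]-[(3x_i-2)_+],\qquad \bar b_i=[1]-b_i,$$
$$\pi=([1]-1)+\sum_i\big([x_i]+[1-x_i]-1\big)+\sum_i\big(2[x_i]-[(3x_i-1)_+]\big)+\sum_\Gamma[u_\Gamma].$$
Note that $2t-(3t-1)_+=\min(2t,1-t)$, and that a maximum commutes with non-decreasing functions. Hence, in all three cases, $b_i$, $\bar b_i$ and every summand of $\pi$ are non-negative.

Suppose that $\pi<1/10$. In case 2, the bag then has one element. In all cases, $b$ is Boolean, $\bar b=\mathbf 1-b$, and every instance is within $1/5$ of $b$ in each coordinate. A clause violated by $b$ would have $[u_\Gamma]\ge2/5$, so $b$ satisfies $V$.

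For a non-empty set $J$ of terms of $\phi$, let $v_J$ be the sum of $\bar b_i$ over their positive literals and of $b_i$ over their negative literals. The second layer and the output are
$$f=\sum_{J\ne\emptyset}(-1)^{|J|+1}(1-v_J-10\pi)_+ .$$
If $\pi\ge1/10$, then $f=0$. Otherwise, inclusion–exclusion gives $f=(1-10\pi)\phi(a)$, where $a$ is the validly signed message in $b$.

Given random examples $(a,\phi(a))$, sign each $a$, add the wire values, and pass the result to the supposed algorithm as a one-element bag, or as a point in case 1. For any query, $b$ and $\pi$ can be computed without $\phi$. The query can therefore be answered exactly, unless it contains a valid signature of a new message. This has negligible probability, since the examples could otherwise be hard-wired into a forging circuit.

To predict $\phi(a)$ at a fresh $a$, encode it in the same way, apply the predictor and round. Take the accuracy and security parameters to be sufficiently large polynomials, and fix the coins used in prediction at random. By Markov's inequality, this is a polynomial-time PAC learner for $\phi$, contradicting [9]. ∎

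## 6 Related Work

Theoretical work on networks for sets and measures has concentrated on approximation and sample size [17, 20, 23, 25]. Kernel methods on mean embeddings [16] train in polynomial time, but their guarantees depend on the kernel norm of the target rather than on the size of a network computing it.

The closest algorithmic results concern one hidden layer. Chen, Klivans and Meka [6] learn every such ReLU network from queries under the Gaussian distribution. Fornasier, Vybíral and Daubechies [11] use finite differences for smooth activations with linearly independent weights. Liu [14] treats general activations and noisy queries, provided that no two weight directions are nearly identical. He also recovers those directions, which is not attempted here. Corollary 1(1) needs no separation and holds under every distribution on the cube.

For more layers, Daniely and Granot [8] recover ReLU networks with two hidden layers under general-position and structural assumptions. Tang, Chen, Ding and Fang [21] treat a class of input-convex polynomial networks. Cryptanalytic extraction [4, 7] locates the kinks of deep ReLU networks with high-precision queries. By [5], a worst-case guarantee for ordinary networks of all constant depths would contradict standard cryptographic assumptions. Theorem 3 escapes this obstacle because its queries contain bags.

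The use of low-rank tables of prefixes and suffixes comes from automata learning [3]. Its stabilization by spanners and convex programs is due to Liu and Moitra [15] and to Golowich, Liu and Shetty [12], who study language models assumed to have low rank. Here the low rank is produced by the queries, through smoothing, and the linearization (9) carries the method from one layer to the next. The averaging of hidden activations in Corollary 1(3) is used as a regularizer in manifold mixup [22].

## 7 Conclusion

The universal approximation theorem for tree-structured domains has an algorithmic counterpart. At every fixed height, a function computed by a small network with mean aggregation can be learned in polynomial time from its approximate values on recombined documents. This holds for all Lipschitz activations and all input distributions. Under cryptographic assumptions, neither the sum nor the maximum has this property. The same result says that, in principle, a deployed MIL model can be imitated from its rounded scores.

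The predictor solves linear programs and is not itself a network of the original architecture. Whether such a network can be found in polynomial time remains open. So does the optimal exponent, which for fixed arity lies between $\Omega(k)$ and $2^{O(k)}$.
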